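\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\m}[1]{{\boldsymbol #1}}
\newcommand{\mA}{\m{A}}
\newcommand{\mB}{\m{B}}
\newcommand{\mG}{\m{G}}
\newcommand{\mT}{\m{\Theta}}
\newcommand{\id}{\m{I}}
\newcommand{\oA}{\m{A}_0}
\newcommand{\hA}{\widehat{\m{A}}}
\newcommand{\tA}{\widetilde{\m{A}}}
\newcommand{\cA}{\check{\m{A}}}
\newcommand{\bA}{\bar{\m{A}}}
\newcommand{\Ci}{\m{C}_\infty}
\newcommand{\CT}{\widehat{\m{C}}_T}
\newcommand{\eT}{\m{\varepsilon}_T}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\nL}[1]{\|#1\|_{L^2}}
\newcommand{\nF}[1]{\|#1\|_{F}}
\newcommand{\nO}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator*{\argmin}{arg\,min}
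\DeclareMathOperator{\supp}{supp}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Exact minimax constants for sparse inference of the drift of a high-dimensional Ornstein-Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary $d$-dimensional Ornstein-Uhlenbeck process is observed on $[0,T]$, and its drift matrix has at most $s$ non-zero off-diagonal entries per row. Gaïffas and Matulewicz proved an oracle inequality for the Lasso in this model. Later work reached the optimal rate, up to a factor proportional to the condition number of the stationary covariance. We remove this factor and find the exact constant. Our oracle inequality holds for every $T>0$, with leading constant one and remainder $(2+o(1))\,ds\log(d/s)/T$. Conditioning enters only through a logarithm in a lower-order term. We prove a matching lower bound, and show that over drifts of operator norm at most $L$ the minimax squared Frobenius risk is $(4+o(1))\,L\,ds\log(d/s)/T$ as soon as $LT\gg s\log(d/s)$. The conditioning may grow like $(d/s)^{o(1)}$. No tuning of the Lasso attains this Frobenius risk. For horizons of order $s^2$, up to logarithms and conditioning, we attain it in polynomial time by using filtered innovations as instruments.
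\end{abstract}

\section{Introduction}

The multivariate Ornstein-Uhlenbeck process is the basic continuous-time model for a network of linearly interacting agents, such as banks that lend to one another. The interactions are the entries of a drift matrix $\oA$. When each of the $d$ agents reacts to at most $s$ others, $\oA$ can be learned from a trajectory whose length $T$ is far smaller than $d$.

The main theorem of Gaïffas and Matulewicz \cite[Theorem 1]{GM} quantifies this. Under a concentration hypothesis and for $T$ large enough, the Lasso satisfies an oracle inequality in the empirical norm whose remainder has order
\begin{equation}\label{eq:GM}
\frac{\max_j \Ci^{jj}}{\sigma_{\min}(\Ci)}\cdot\frac{ds\,(\log d+\log\log T)}{T},
\end{equation}
where $\Ci$ is the stationary covariance. Their lower bound has order $ds\log(d/s)/T$. The logarithms have since been matched, but the published bounds still carry a ratio like the first one in \eqref{eq:GM}. This ratio is large when the network has both slow and fast modes.

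We show that \eqref{eq:GM} can be replaced by $(2+o(1))\,ds\log(d/s)/T$, with no condition on $T$, and that the constant $2$ is optimal. We also determine the exact constant for the Frobenius loss.

\subsection{Related work}

Cio{\l}ek, Marushkevych and Podolskij \cite{CMP} proved the concentration hypothesis of \cite{GM} for diagonalizable stable drifts and removed the $\log\log T$. The closest work to ours is that of Dexheimer and Strauch \cite[Corollary 2.5]{DS}. For a drift with $N$ non-zero entries, they bound the squared empirical and Frobenius errors of Slope by unspecified multiples of
\[
\frac{\sigma_{\max}(\Ci)}{\sigma_{\min}(\Ci)}\,\frac{N\log(2ed^2/N)}{T}
\qquad\text{and}\qquad
\frac{\sigma_{\max}(\Ci)}{\sigma_{\min}(\Ci)^2}\,\frac{N\log(2ed^2/N)}{T}.
\]
They require a horizon long enough for the empirical covariance to concentrate in operator norm. More recent papers treat repeated paths \cite{Nak}, discrete observations \cite{DJ}, and fractional noise with possibly non-diagonalizable drift \cite{MW}. To our knowledge, no exact constant was known for sparse drift estimation.

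In regression, the constant $2$ is classical for orthogonal designs \cite{DJHS}. For independent isotropic Gaussian designs it is due to Su and Candès \cite{SC} in probability, and to Guo, Ghosh, Weng and Maleki \cite{GGWM} in expectation. Our design is correlated, and it is generated by the noise and the unknown parameter. Conditioning on it leaves no randomness, so results for fixed designs do not apply.

Several of our tools are borrowed. The estimator of Section~\ref{s:oracle} is a continuous-time progressive mixture \cite{YB,Cat} with a sparsity prior in the spirit of \cite{RT}. Its factor $2$ is the one in Duncan's relation between information and filtering error \cite{Dun}. We control the empirical covariance through the spectral density, as in \cite{BM}, and use a one-sided argument to make the cost of conditioning logarithmic, as in \cite{SMT}. The lower bound follows the pattern of strong converses in coding theory \cite{Wol}. Section~\ref{s:poly} uses the Slope penalty \cite{Bog} in a monotone variational inequality, a type of estimator studied in \cite{JN}. Estimated innovations and positive real transfer functions are classical in system identification \cite{Lju}, and filtered instruments are used in econometrics \cite{PM}. Choosing an auxiliary matrix by a convex program is an idea from \cite{JM,DZ}.

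\subsection{The model, main assumptions and tools}

Let $W$ be a standard Brownian motion in $\R^d$, $d\ge2$. We observe on $[0,T]$ the solution of
\[
\dd X_t=-\oA X_t\,\dd t+\dd W_t .
\]
Write $s_i(\mA)$ for the number of non-zero off-diagonal entries in row $i$ of $\mA$, and fix $1\le s<d$. We assume the following.
\begin{description}
\item[(H1)] All eigenvalues of $\oA$ have positive real part.
\item[(H2)] $X_0$ is independent of $W$ with law $\mathcal N(0,\Ci)$, where $\Ci=\int_0^\infty e^{-t\oA}e^{-t\oA^\top}\dd t$.
\item[(H3)] $s_i(\oA)\le s$ for all $i$.
\end{description}
These are the first three assumptions of \cite{GM}, except that we do not count the diagonal in (H3). Their fourth assumption is not needed. Throughout, $L$ and $K$ are numbers such that
\begin{equation}\label{eq:LK}
\nO{\oA}\le L,\qquad \nO{\Ci}\le \frac{K}{2L}.
\end{equation}
Lemma~\ref{l:spec} shows that $\Ci\succeq \id/(2L)$. Hence $K\ge1$ bounds the condition number of $\Ci$, and for symmetric $\oA$ it can be taken equal to it. We denote by $\Gamma(s,L,K)$ the set of drifts satisfying (H1), (H3) and \eqref{eq:LK}, and we put
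\[
\cB_s=\{\mA:\ \nO{\mA}\le L,\ \max_i s_i(\mA)\le s\}.
\]

The process $(\sqrt L X_{t/L})_{t\le LT}$ has drift $\oA/L$ and the same $K$. This rescaling divides squared empirical errors by $L$ and squared Frobenius errors by $L^2$. We therefore \emph{define all estimators and write all proofs for $L=1$}. For general $L$, one applies the estimator to the rescaled process and multiplies the result by $L$.

The normalized negative log-likelihood and the Lasso are
\[
\cL_T(\mA)=\frac1T\int_0^T(\mA X_t)^\top\dd X_t+\frac1{2T}\int_0^T\|\mA X_t\|_2^2\,\dd t,
\qquad
\hA_\lambda=\argmin_{\mA}\ \cL_T(\mA)+\lambda\|\mA\|_1 .
\]
The gradient of $\cL_T$ at $\mA$ is $\eT+(\mA-\oA)\CT$, where
\[
\CT=\frac1T\int_0^TX_tX_t^\top\dd t,\qquad \eT=\frac1T\int_0^T\dd W_t\,X_t^\top .
\]
The matrix $\CT$ is almost surely positive definite, since $X$ has quadratic variation $t\id$.

\paragraph{Notation.}
The norms $\|\cdot\|_q$ are entrywise, $\nF{\cdot}$ and $\nO{\cdot}$ are the Frobenius and operator norms, and $\mA^{i,\bullet}$ is row $i$ of $\mA$. The extreme eigenvalues of a symmetric matrix are $\sigma_{\min}$ and $\sigma_{\max}$. The empirical norm is given by $\nL{f}^2=T^{-1}\int_0^T\|f_t\|_2^2\,\dd t$. The Frobenius projection on $\{\nO{\mA}\le1\}$, which clips singular values, is denoted by $\Pi$. The letter $C$ stands for a numerical constant that may change from line to line, and $a\lesssim b$ means $a\le Cb$. We set $0\log(d/0)=0$.

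\subsection{Main results and organization of the paper}

Section~\ref{s:oracle} contains the oracle inequality (Theorem~\ref{th:oracle}), the exact minimax risks (Theorem~\ref{th:minimax}) and a restricted eigenvalue bound with the optimal constant (Theorem~\ref{th:RE}). The estimators of that section are not computable in polynomial time as defined. In Section~\ref{s:poly} we show that the Lasso misses the minimax Frobenius risk by a factor of order $K$ (Proposition~\ref{p:lasso}), and we give a polynomial-time estimator that attains it (Theorem~\ref{th:poly}). All proofs are in Section~\ref{s:proofs}.

\section{Non-asymptotic error bounds for exponential weights}\label{s:oracle}

The estimator has one tuning parameter, which can be any number
\begin{equation}\label{eq:Lambda}
\Lambda\ge\max\{K,\ \log(9ed/s)\}.
\end{equation}
Only $\log\Lambda$ appears in the bounds, so a crude choice suffices. Put
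\[
\Delta=\Lambda^3/\sqrt T,\qquad h=1/\sqrt{\Lambda T},\qquad \mathbb G=\{nh:\ n\in\Z,\ |n|\le\lceil1/h\rceil\}.
\]
For $\m z\in\Z^{d\times d}$ we define a finitely supported prior $\pi_{\m z}$ with independent rows. In row $i$, draw $k\in\{0,\dots,d-1\}$ with probability proportional to $2^{-k}$, and then a uniform set $S$ of $k$ off-diagonal positions. For $j\in S\cup\{i\}$, draw independently $\mA^{ij}=a\in\mathbb G$ with probability proportional to $(1+|a-\Delta\m z^{ij}|/h)^{-2}$. The other entries are zero. The posterior mean at time $t$ is
\[
\bA^{\m z}_t=\frac{\sum_{\mB}\mB\,e^{-t\cL_t(\mB)}\pi_{\m z}(\mB)}{\sum_{\mB}e^{-t\cL_t(\mB)}\pi_{\m z}(\mB)} .
\]
We center the prior with the Lasso. Let $\tA=\Pi(\hA_\lambda)$ with $\lambda=8\Lambda/\sqrt T$, and let $\hat{\m z}$ be $\tA/\Delta$ rounded entrywise to the nearest integer. Our estimator is
\begin{equation}\label{eq:est}
\hA=\Big(\frac1T\int_0^T\bA_t^{\hat{\m z}}X_tX_t^\top\dd t\Big)\CT^{-1}.
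\end{equation}
The centering removes the term $ds\log T$ that a fixed prior would cost. It uses the whole trajectory, but the rounding is so coarse that $\hat{\m z}$ carries little information about the noise.

\begin{theo}\label{th:oracle}
Assume (H1)--(H3) and \eqref{eq:Lambda}. Let $T>0$, $\epsilon_0\in(0,1)$ and $y=\log(\Lambda/\epsilon_0)$. For every $\mA\in\cB_s$, with probability at least $1-\epsilon_0$,
\begin{equation}\label{eq:oracle}
\nL{(\hA-\oA)X}^2\le\nL{(\mA-\oA)X}^2+\frac2T\sum_{i=1}^ds_i(\mA)\log\frac d{s_i(\mA)}
+\frac{C\,ds}T\sqrt{y\Big(y+\log\frac ds\Big)} .
\end{equation}
\end{theo}

The proof is in Section~\ref{ss:oracle}. For $\mA=\oA$ and $y=o(\log(d/s))$, the right-hand side is at most $(2+o(1))\,ds\log(d/s)/T$. Unlike the bounds of \cite{GM,CMP,DS}, it is not divided by an eigenvalue and needs no minimal horizon. The estimator does not depend on $\epsilon_0$. With $\Lambda=\max\{K,\log(9ed)\}$ it does not depend on $s$ either, and it has the constant $2$ whenever $\log K+\log\log d=o(\log(d/s))$.

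To pass to the Frobenius norm without losing a constant, fix an integer $m\ge s$, put $n=\min\{2m+1,d\}$, and define
\begin{gather}
\hat\kappa_n=\min\{\nL{u^\top X}:\ \|u\|_2=1,\ \|u\|_0\le n\},\label{eq:kappa}\\
\cA=\argmin_{\nO{\mA}\le 1}\ \max_{\mB\in\cB_m}\Big\{\hat\kappa_n^2\nF{\mA-\mB}^2-\nL{(\hA-\mB)X}^2\Big\}.\label{eq:check}
\end{gather}
The objective is strictly convex, so $\cA$ is unique.

\begin{corollary}\label{c:risk}
Under the assumptions of Theorem~\ref{th:oracle}, the following bounds hold.
\begin{enumerate}
\item For the empirical norm and every $T>0$,
\[
\E\nL{(\hA-\oA)X}^2\le\frac{2ds}T\Big(\sqrt{\log(d/s)}+C\sqrt{\log\Lambda}\Big)^2 .
\]
\item For the Frobenius norm, if $\eta\in(0,1/2]$ and
\begin{equation}\label{eq:horizon}
LT\ge C\eta^{-2}\,n\log\frac{eKd}{n\eta},
\end{equation}
then
\[
\E\nF{\cA-\oA}^2\le\frac{4L\,ds}{(1-\eta)T}\Big(\sqrt{\log(d/s)}+C\sqrt{\log\Lambda}\Big)^2 .
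\]
\end{enumerate}
\end{corollary}

Bounds in $\ell^q$, $q\in[1,2]$, follow by keeping only the diagonal and the $s$ largest off-diagonal entries in each row of $\cA$. This gives a nearest matrix satisfying (H3), so its $\ell^q$ error is at most $2(3ds)^{1/q-1/2}\nF{\cA-\oA}$.

Neither leading constant in Corollary~\ref{c:risk} can be lowered.

\begin{theo}\label{th:minimax}
Consider any sequence of parameters $(d,s,L,K,T)$ such that
\[
\frac ds\to\infty,\qquad K\ge2,\qquad \frac{\log K}{\log(d/s)}\to0,\qquad \frac{LT}{s\log(d/s)}\to\infty .
\]
Then, under (H2) and with infima over all estimators,
\begin{align*}
\inf_{\hA}\sup_{\oA\in\Gamma(s,L,K)}\E\nL{(\hA-\oA)X}^2&=(2+o(1))\,\frac{ds\log(d/s)}T,\\
\inf_{\hA}\sup_{\oA\in\Gamma(s,L,K)}\E\nF{\hA-\oA}^2&=(4+o(1))\,\frac{L\,ds\log(d/s)}T .
\end{align*}
\end{theo}

The proof is in Section~\ref{ss:lower}. The condition on $T$ says exactly that the second risk is negligible compared with $dL^2$, the maximal risk of the zero estimator.

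The factor $2L$ between the two risks comes from the next result. It is optimal, since $\Ci=\id/(2L)$ when $\oA=L\id$.

\begin{theo}\label{th:RE}
Assume (H1) and (H2). If $1\le n\le d$ and $\eta\in(0,1/2]$ satisfy \eqref{eq:horizon}, then
\[
\dP\Big[\hat\kappa_n^2\ge\frac{1-\eta}{2L}\Big]\ge1-5e^{-\eta^2LT/64}.
\]
\end{theo}

The proof is in Section~\ref{ss:RE}. The horizon \eqref{eq:horizon} is logarithmic in $K$, so it may be much shorter than the relaxation time of the process.

\section{Asymptotic minimaxity in polynomial time}\label{s:poly}

For the Lasso, the dependence on conditioning is not an artifact of the existing proofs. In the next example all coordinates have the same variance.

\begin{prop}\label{p:lasso}
Fix $K>1$. For even $d$, let $\oA\in\Gamma(1,1,K)$ be block diagonal, where each $2\times2$ block has eigenvalue $1/K$ on $(1,1)$ and eigenvalue $1$ on $(1,-1)$. Under (H2),
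\[
\lim_{d\to\infty}\liminf_{T\to\infty}\ \dP\Big[\inf_{\lambda\ge0}\nF{\hA_\lambda-\oA}^2\ge\frac{K\,d\log d}T\Big]=1 .
\]
\end{prop}

The penalty has to dominate the noise $\eT$, whose size is set by the slow modes. The resulting bias is then amplified along the fast modes, where $\Ci$ is small. We avoid this by correlating the residuals with
\[
Z_t=\int_0^te^{-(t-r)}\dd W_r
\]
instead of $X_t$ (recall that $L=1$). Each entry of the noise then has variance at most $1/(2T)$, whatever the drift. The role of $\Ci$ is taken by $\mG_0=\lim_{t\to\infty}\E X_tZ_t^\top=(\id+\oA)^{-1}$, which satisfies
\begin{equation}\label{eq:key}
\mG_0+\mG_0^\top-\id=\mG_0^\top(\id-\oA^\top\oA)\mG_0\succeq0 .
\end{equation}
Both the noise and the curvature are thus at least as good as in the isotropic case $\oA=\id$.

The process $Z$ is not observed. For a candidate drift $\mB$ we can, however, compute
\begin{gather*}
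W_t^{\mB}=X_t-X_0+\mB\int_0^tX_r\,\dd r,\qquad Z_t^{\mB}=\int_0^te^{-(t-r)}\dd W_r^{\mB},\\
\mG_T(\mB)=\frac1T\int_0^TX_t(Z_t^{\mB})^\top\dd t,\qquad \m S_T(\mB)=\frac1T\int_0^T\dd W_t^{\mB}(Z_t^{\mB})^\top .
\end{gather*}
The last two are polynomials in $\mB$, of degrees one and two, with observable coefficients. In particular they can be evaluated at a random $\mB$. Let $T\ge2$, $\chi=\log(dT)$ and $\delta=c_0\sqrt{\chi/T}$, where $c_0$ is a numerical constant fixed in Section~\ref{ss:poly}. For a parameter $a\ge1$ define the penalty
\[
J(\mA)=\sum_{i=1}^d\sum_{k=1}^{d-1}\tau_k\,|\mA^{i,\bullet}|_{(k)},\qquad
\tau_k=\frac{\sqrt{2\log(ed/k)}+2a}{\sqrt{2T}},
\]
where $|\mA^{i,\bullet}|_{(k)}$ is the $k$-th largest absolute off-diagonal entry of row $i$. The estimator is built in three steps.
\begin{enumerate}
\item Compute the Lasso $\hA_\lambda$ with $\lambda=2\sqrt K\delta$.
\item Let $(\widehat{\mB},\widehat{\mG})$ minimize $\max_i\|(\mB-\hA_\lambda)^{i,\bullet}\|_1$ over the pairs $(\mB,\mG)$ such that
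\begin{equation}\label{eq:sdp}
\|\mG-\mG_T(\mB)\|_\infty\le K^2\delta,\qquad \mG+\mG^\top\succeq\id,\qquad\nO{\mG}\le\sqrt K .
\end{equation}
If there is no such pair, return $\hA_{\rm inst}=0$.
\item Return $\hA_{\rm inst}=\Pi(\mA^\sharp)$, where $\mA^\sharp$ solves
\begin{equation}\label{eq:vi}
0\in\m S_T(\widehat{\mB})+(\mA^\sharp-\widehat{\mB})\widehat{\mG}+\partial J(\mA^\sharp).
\end{equation}
\end{enumerate}
Step 2 is a semidefinite program. The solutions of \eqref{eq:vi} are the fixed points of
\[
\mA\mapsto\mathrm{prox}_{\rho J}\big(\mA-\rho[\m S_T(\widehat{\mB})+(\mA-\widehat{\mB})\widehat{\mG}]\big),\qquad\rho=1/(2K).
\]
By \eqref{eq:sdp}, the squared Lipschitz constant of this map is at most $1-\rho+\rho^2K=1-1/(4K)$. So $\mA^\sharp$ exists, is unique, and is reached at a geometric rate by iteration. The proximal map only requires sorting and isotonic regression \cite{Bog}.

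\begin{theo}\label{th:poly}
Assume (H1)--(H3) and $LT\ge2$. If $1\le a^2\le\log(dLT)$ and
\begin{equation}\label{eq:horizon2}
LT\ge C\,K^5s^2\log^2(dLT)/a^2,
\end{equation}
then
\[
\E\nF{\hA_{\rm inst}-\oA}^2\le\frac{4L\,ds}T\Big(\sqrt{\log(d/s)}+Ca\Big)^2 .
\]
\end{theo}

The proof is in Section~\ref{ss:poly}. The risk bound does not involve $K$. With $a=1$ the estimator does not use $s$, and it attains the Frobenius constant of Theorem~\ref{th:minimax} for all $s=o(d)$ satisfying \eqref{eq:horizon2}.

If $K$ is bounded and $s\le d^{1-c}$ for a fixed $c>0$, the condition $LT/(s^2\log d)\to\infty$ is enough. Indeed, treating $LT\le d^3$ and $LT>d^3$ separately shows that \eqref{eq:horizon2} then holds for some $a=o(\sqrt{\log(d/s)})$. For bounded $s$ this covers every horizon allowed in Theorem~\ref{th:minimax}.

\section{Conclusion}

To first order, each unknown interaction costs $2\log(d/s)/T$ in squared empirical norm and $4L\log(d/s)/T$ in squared Frobenius norm. These costs do not change when the stationary covariance is ill conditioned, as long as $K=(d/s)^{o(1)}$.

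Two computational questions remain open. We do not know whether the Frobenius constant can be reached in polynomial time when $LT$ lies between $s\log(d/s)$ and $s^2\log d$. Nor do we know a polynomial-time estimator with the constant $2$ in empirical norm.

\section{Proofs}\label{s:proofs}

Throughout this section $L=1$ and $\ell=\log(d/s)$.

\subsection{Deviation bounds and the preliminary Lasso}

We use two standard inequalities. First, let $M$ be a continuous local martingale with $M_0=0$. Since $\exp(\theta M-\theta^2\langle M\rangle/2)$ is a supermartingale, for all $\theta,x,v>0$ we have
\begin{equation}\label{eq:mart}
\dP\Big[M_T\ge\frac\theta2\langle M\rangle_T+\frac x\theta\Big]\le e^{-x},\qquad
\dP\big[M_T\ge\sqrt{2vx},\ \langle M\rangle_T\le v\big]\le e^{-x}.
\end{equation}
Second, let $\xi$ be a centered Gaussian vector in a separable Hilbert space, with $\E\|\xi\|^2=v$ and covariance operator of norm at most $w$. One may always take $w=v$. After diagonalization, \cite[Lemma 1]{LM} gives
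\begin{equation}\label{eq:LM}
\dP\big[\|\xi\|^2>v+2\sqrt{vwx}+2wx\big]\le e^{-x},\qquad
\dP\big[\|\xi\|^2<v-2\sqrt{vwx}\big]\le e^{-x}.
\end{equation}

\begin{lemma}\label{l:spec}
For a unit vector $u\in\R^d$, the process $u^\top X$ has spectral density $f_u/(2\pi)$, where
\[
(1+\omega^2)^{-1}\le f_u(\omega)\le K^2 .
\]
Moreover $\Ci\succeq\id/2$, $\nO{e^{-t\oA}}\le\sqrt K$ for $t\ge0$, $\nO{\mG_0}\le\sqrt K$, and \eqref{eq:key} holds.
\end{lemma}

\begin{proof}
We have $f_u(\omega)=\|v\|_2^2$, where $v=\m M^{-1}u$ and $\m M=\mathrm i\omega\id+\oA^\top$. Since $1=v^\top\m M^\top u$ and $\|\m M^\top u\|_2^2=\omega^2+\|\oA u\|_2^2\le1+\omega^2$, the lower bound follows. The Lyapunov equation $\oA\Ci+\Ci\oA^\top=\id$ reads $\m M^*\Ci+\Ci\m M=\id$. Hence $\|v\|_2^2=2\,\mathrm{Re}(v^*\Ci u)\le K\|v\|_2$, which is the upper bound.

Integrating the lower bound gives $u^\top\Ci u\ge1/2$. Next, $\frac12e^{-t\oA}e^{-t\oA^\top}\preceq e^{-t\oA}\Ci e^{-t\oA^\top}\preceq\Ci\preceq\frac K2\id$. This bounds $e^{-t\oA}$, and therefore $\mG_0=\int_0^\infty e^{-t}e^{-t\oA}\dd t$. Finally, \eqref{eq:key} follows from $(\id+\oA)^\top+(\id+\oA)-(\id+\oA)^\top(\id+\oA)=\id-\oA^\top\oA$.
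\end{proof}

For an integer $k\ge1$, put $k'=\min\{k,d\}$ and $\psi(k)=k'\log(9ed/k')$. Let $\|\m M\|_{(k)}$ be the maximum of $|u^\top\m Mv|$ over $k$-sparse unit vectors $u,v$. Taking a $\rho$-net of the unit sphere in each $k'$-dimensional coordinate subspace gives a set $\mathcal N_{k,\rho}$ with
\begin{equation}\label{eq:net}
|\mathcal N_{k,\rho}|\le\big((1+2/\rho)\,ed/k'\big)^{k'} .
\end{equation}
In particular $|\mathcal N_{k,1/4}|\le e^{\psi(k)}$. The maximum of a linear form over $k$-sparse unit vectors is at most $4/3$ times its maximum over $\mathcal N_{k,1/4}$. For a bilinear form the factor is $2$. Also, cutting the sorted entries of any vector $u$ into blocks of size $k$ gives
\begin{equation}\label{eq:blocks}
u=\sum_lu_l,\qquad\|u_l\|_0\le k,\qquad\sum_l\|u_l\|_2\le\|u\|_2+\|u\|_1/\sqrt k .
\end{equation}

\begin{lemma}\label{l:dev}
\begin{enumerate}
\item Let each of $\xi,\zeta$ be either a coordinate of $Z$ or a process $u^\top X$ with $\|u\|_2=1$. For $0<x\le3T$, with probability at least $1-4e^{-x}$,
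\[
|\langle\xi,\zeta\rangle_{L^2}-\E\langle\xi,\zeta\rangle_{L^2}|\le CK^2\sqrt{x/T}.
\]
\item If $\psi(k)\le x\le T$, then $\|\CT-\Ci\|_{(k)}\le CK^2\sqrt{x/T}$ with probability at least $1-4e^{-x}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In $L^2([0,T],\dd t/T)$, the process $u^\top X$ has $v\le K/2$, and Lemma~\ref{l:spec} allows $w=K^2/T$. A coordinate of $Z$ has $v\le1/2$, and we may take $w=1/T$ because convolution with $e^{-t}$ is a contraction of $L^2$. Thus $\xi\pm\zeta$ have $v\le2K$ and $w=4K^2/T$. Point 1 follows from \eqref{eq:LM} by polarization. For point 2, apply point 1 at level $3x$ to all pairs in $\mathcal N_{k,1/4}$.
\end{proof}

The next lemma is the usual deterministic analysis of the Lasso.

\begin{lemma}\label{l:lasso}
Let $k\ge s+1$ and $\lambda>0$. Suppose that $\|\CT-\Ci\|_{(k)}\le1/144$ and that $|\langle\eT^{i,\bullet},u\rangle|\le\frac\lambda2(\sqrt k\|u\|_2+\|u\|_1)$ for all $i$ and $u$. Then each row $u$ of $\hA_\lambda-\oA$ satisfies $\|u\|_2\le10\lambda\sqrt k$ and $\|u\|_1\le50\lambda k$.
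\end{lemma}

\begin{proof}
The optimality condition for row $i$ gives
\[
0\le u^\top\CT u\le-\langle\eT^{i,\bullet},u\rangle+\lambda\big(\|\oA^{i,\bullet}\|_1-\|\oA^{i,\bullet}+u\|_1\big)\le\frac\lambda2\big(5\sqrt k\|u\|_2-\|u\|_1\big),
\]
because the difference of the $\ell^1$ norms is at most $2\sqrt k\|u\|_2-\|u\|_1$. Hence $\|u\|_1\le5\sqrt k\|u\|_2$. By \eqref{eq:blocks}, $u^\top\CT u\ge(\frac12-\frac{36}{144})\|u\|_2^2=\frac14\|u\|_2^2$, and both bounds follow.
\end{proof}

\subsection{Proof of Theorem \ref{th:oracle} (oracle inequality)}\label{ss:oracle}

Condition \eqref{eq:Lambda} implies $\Lambda>3$, and also $\log d\le\psi(k)\le k\Lambda$ for all $k\ge s$. We need only a crude bound on $\tA$, but it must hold at every horizon.

\begin{lemma}\label{l:pilot}
Let $T>0$ and let $k\ge3s$ be an integer. With probability at least $1-5e^{-k\Lambda}$,
\[
\nF{\tA-\mA}^2\lesssim\nL{(\mA-\oA)X}^2+\Lambda^5dk/T\qquad\text{for all }\mA\in\cB_s .
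\]
\end{lemma}

\begin{proof}
Let $C_1$ be a large numerical constant. If $T\le C_1\Lambda^5k$, the claim follows from $\nF{\tA-\mA}^2\le4d$.

Otherwise, Lemma~\ref{l:dev} with $x=k\Lambda$ gives $\|\CT-\Ci\|_{(k)}\le1/144$ outside an event of probability $4e^{-k\Lambda}$. Then $1/4\le u^\top\CT u\le\Lambda$ for all $k$-sparse unit vectors $u$. The rows of $\mA-\oA$ are $k$-sparse, so $\nF{\mA-\oA}^2\le4\nL{(\mA-\oA)X}^2$.

Apply \eqref{eq:mart} with $v=T\Lambda$ and $x=3k\Lambda$ to $T\langle\eT^{i,\bullet},u\rangle$, for the at most $e^{2k\Lambda}$ pairs $(i,u)$ with $u\in\mathcal N_{k,1/4}$. Outside a further event of probability $e^{-k\Lambda}$, we get $|\langle\eT^{i,\bullet},u\rangle|\le4\Lambda\sqrt{k/T}$ for all $i$ and all $k$-sparse unit $u$. By \eqref{eq:blocks}, Lemma~\ref{l:lasso} applies with $\lambda=8\Lambda/\sqrt T$. Since $\Pi$ is a contraction fixing $\oA$, it yields $\nF{\tA-\oA}^2\lesssim\Lambda^2dk/T$.
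\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
Note that $y>1$. We work on the event of Lemma~\ref{l:pilot} with $k=\lceil3sy\rceil$, whose complement has probability at most $e^{-2y}$. Let $I(\mA)$ be the union of the diagonal and the support of $\mA$, so that $|I(\mA)|\le2ds$. Put
\[
b=\int_0^T\|(\mA-\oA)X_t\|_2^2\,\dd t,\qquad F_{\m z}=\int_0^T\|(\bA_t^{\m z}-\oA)X_t\|_2^2\,\dd t,\qquad F=F_{\hat{\m z}} .
\]
By \eqref{eq:est}, $\hA X$ is the orthogonal projection in $L^2$ of the path $t\mapsto\bA_t^{\hat{\m z}}X_t$ on the space $\{\mB X:\mB\in\R^{d\times d}\}$. This space contains $\oA X$, so $T\nL{(\hA-\oA)X}^2\le F$. It remains to bound $F$.

\emph{Step 1: a fixed center.} Fix $\m z$ and consider the likelihood ratios
\[
R_t(\mB)=e^{t\cL_t(\oA)-t\cL_t(\mB)}=\exp\Big(-\int_0^t((\mB-\oA)X_r)^\top\dd W_r-\frac12\int_0^t\|(\mB-\oA)X_r\|_2^2\,\dd r\Big).
\]
The finite mixture $\bar R_t=\sum_{\mB}\pi_{\m z}(\mB)R_t(\mB)$ satisfies $\dd\bar R_t=-\bar R_t((\bA^{\m z}_t-\oA)X_t)^\top\dd W_t$. By Itô's formula,
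\begin{equation}\label{eq:mix}
\log\bar R_T=-\int_0^T((\bA_t^{\m z}-\oA)X_t)^\top\dd W_t-\frac12F_{\m z}.
\end{equation}
Round the entries of $\mA$ in $I(\mA)$ independently to neighboring points of $\mathbb G$, so that the resulting matrix $\mA'$ has mean $\mA$. This is possible because $\|\mA\|_\infty\le1$, and each entry has variance at most $h^2/4$. Let $P_{\m z}$ be the maximum of $\log(1/\pi_{\m z}(\mA'))$ over the outcomes of the rounding. For every outcome, $\log\bar R_T\ge\log R_T(\mA')-P_{\m z}$. Averaging over the rounding and using \eqref{eq:mix}, we obtain
\begin{equation}\label{eq:basic}
F_{\m z}\le b+V+2P_{\m z}+2M_{\m z},
\end{equation}
where
\[
V=\frac{h^2T}4\sum_{(i,j)\in I(\mA)}\CT^{jj},\qquad M_{\m z}=\int_0^T((\mA-\bA_t^{\m z})X_t)^\top\dd W_t .
\]
Almost surely, \eqref{eq:basic} holds for all $\m z$ at once, since there are countably many. The variable $V$ is the squared norm of a centered Gaussian vector, and $\E V\le ds/4$. By \eqref{eq:LM}, $V\lesssim dsy$ outside an event of probability $e^{-2y}$.

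\emph{Step 2: the random center.} Let $\m z_0$ be the rounding of $\oA/\Delta$. Define a deterministic product probability $\nu$ on $\Z^{d\times d}$ as follows. For $(i,j)\in I(\oA)$, the integer $n$ has mass $\frac13 2^{-|n-\m z_0^{ij}|}$. For the other entries its mass is proportional to $e^{-\Lambda|n|}$, and the normalizing constant is at most $\exp(3e^{-\Lambda})\le e^{s/d}$.

Fix $\theta\in(0,1/4]$. The bracket of $M_{\m z}$ is at most $2(F_{\m z}+b)$. By \eqref{eq:mart} and a union bound, outside an event of probability $e^{-2y}$,
\begin{equation}\label{eq:union}
M_{\m z}\le\theta(F_{\m z}+b)+\frac{2y+\log(1/\nu(\m z))}\theta\qquad\text{for all }\m z .
\end{equation}
Let $\m D=(\tA-\oA)/\Delta$. Lemma~\ref{l:pilot} gives $\nF{\m D}^2\lesssim dsy/\Lambda$. On $I(\oA)$ we have $|\hat{\m z}^{ij}-\m z_0^{ij}|\le2+(\m D^{ij})^2$. Elsewhere $\hat{\m z}^{ij}$ is the rounding of $\m D^{ij}$, so $|\hat{\m z}^{ij}|\le4(\m D^{ij})^2$. Therefore
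\begin{equation}\label{eq:nu}
\log(1/\nu(\hat{\m z}))\lesssim ds+\Lambda\nF{\m D}^2\lesssim dsy .
\end{equation}

\emph{Step 3: the prior mass.} Write $s_i=s_i(\mA)$. In row $i$, the prior selects the off-diagonal support of $\mA$ with probability at least $2^{-s_i-1}(ed/s_i)^{-s_i}$. The normalizing constant for the value of an entry is at most $2\sum_{n\ge1}n^{-2}<4$. Moreover,
\[
|\mA'^{ij}-\Delta\hat{\m z}^{ij}|/h\le1+\Lambda^{7/2}+\sqrt{\Lambda T}\,|\mA^{ij}-\tA^{ij}| .
\]
It follows that
\[
P_{\hat{\m z}}\le\sum_is_i\log\frac d{s_i}+C\,ds\log\Lambda+\sum_{(i,j)\in I(\mA)}\log\big(1+T(\mA^{ij}-\tA^{ij})^2\big).
\]
By concavity, the last sum is at most $2ds\log(1+T\nF{\mA-\tA}^2/(2ds))$. Lemma~\ref{l:pilot} gives $T\nF{\mA-\tA}^2\lesssim b+\Lambda^5dsy$. Since $\log\Lambda\le y$,
\begin{equation}\label{eq:P}
P_{\hat{\m z}}\le\sum_is_i\log\frac d{s_i}+2ds\log\Big(1+\frac b{ds}\Big)+C\,dsy .
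\end{equation}

\emph{Step 4: conclusion.} Take $\theta=\frac14\sqrt{y/(y+\ell)}$. Combining \eqref{eq:basic}--\eqref{eq:P} gives
\begin{equation}\label{eq:final}
F\le b+2\sum_is_i\log\frac d{s_i}+4ds\log\Big(1+\frac b{ds}\Big)+2\theta(F+b)+C\,ds\sqrt{y(y+\ell)} .
\end{equation}
With probability at least $1-5e^{-2y}\ge1-\epsilon_0$, this holds both for the given $\mA$ and for $\oA$ in place of $\mA$. For $\oA$ we have $b=0$ and $\sum_is_i\log(d/s_i)\le ds(\ell+1)$. As $2\theta\le1/2$, we deduce $F\lesssim ds(y+\ell)$.

Return to the given $\mA$. If $b\ge F$, then \eqref{eq:oracle} is immediate. Otherwise $b\lesssim ds(y+\ell)$ as well. Then $\theta(F+b)\lesssim ds\sqrt{y(y+\ell)}$, and $\log(1+b/(ds))\lesssim y$ because $\ell\le\Lambda$. So \eqref{eq:final} implies \eqref{eq:oracle}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:risk}]
For point 1, take $\mA=\oA$ and $\epsilon_0=e^{-x}$ in \eqref{eq:oracle}. With $y_0=\log\Lambda>1$ we have $\sqrt{y(y+\ell)}\le(1+x)\sqrt{y_0(y_0+\ell)}$. Integrating the tail over $x>0$ gives the claim.

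For point 2, let $\hA$ be \emph{any} estimator and define $\cA$ by \eqref{eq:check}. For $\mB,\mB'\in\cB_m$ the rows of $\mB-\mB'$ are $n$-sparse, so $\hat\kappa_n\nF{\mB-\mB'}\le\nL{(\mB-\mB')X}$. Both sides are Euclidean norms. Kirszbraun's theorem \cite{Kir} states that a $1$-Lipschitz map from a subset of one Euclidean space to another extends to a $1$-Lipschitz map on the whole space. Let $\Phi$ be such an extension of the identity of $\cB_m$. Then
\[
\hat\kappa_n\nF{\Pi(\Phi(\hA))-\mB}\le\nL{(\hA-\mB)X}\qquad\text{for all }\mB\in\cB_m .
\]
The minimum in \eqref{eq:check} is therefore non-positive, and $\hat\kappa_n\nF{\cA-\oA}\le\nL{(\hA-\oA)X}$. We always have $\nF{\cA-\oA}^2\le4d$. Also, \eqref{eq:horizon} implies $\eta^2T\ge256\log(1/\eta)$, and hence $e^{-\eta^2T/64}\le\eta^2e^{-\eta^2T/128}\lesssim1/T$. Theorem~\ref{th:RE} now gives
\begin{equation}\label{eq:transfer}
\E\nF{\cA-\oA}^2\le\frac2{1-\eta}\,\E\nL{(\hA-\oA)X}^2+\frac{Cd}T .
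\end{equation}
Point 2 follows from this and point 1.
\end{proof}

\subsection{Proof of Theorem \ref{th:minimax} (exact minimax risks)}\label{ss:lower}

Take $\Lambda=\max\{K,\log(9ed/s)\}$ and $m=s$. Then $\log\Lambda=o(\ell)$, and \eqref{eq:horizon} holds if $\eta\to0$ slowly enough. Corollary~\ref{c:risk} gives both upper bounds. Since \eqref{eq:transfer} applies to any estimator, it is enough to prove the Frobenius lower bound, and we may take $K=2$.

\emph{Step 1: a family of drifts.} Fix $\epsilon\in(0,1/4]$ and put
\[
\alpha=1-\epsilon,\quad q=\lfloor\epsilon d/s\rfloor,\quad p=sq,\quad N=(d-p)s,\quad\mu^2=\frac{4\alpha^2\log q}T .
\]
Then $q\to\infty$ and $\log q\sim\ell$. Split the first $p$ columns into $s$ blocks of size $q$. A \emph{slot} is the intersection of a block with a row $i>p$, so there are $N$ slots. Let $\mathcal T$ be the set of the $(2q)^N$ matrices with exactly one entry $\pm1$ in each slot and zeros elsewhere. Let $D=\lceil2d/q\rceil\ge s$ and
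\[
\mathcal T'=\{\mT\in\mathcal T:\ \nO{\mT}\le2\sqrt D\}.
\]

We claim that $|\mathcal T'|\ge4^{-N}|\mathcal T|$. Choose a position in each slot in turn, avoiding the columns that have already been used $D$ times. At most $d/D\le q/2$ columns of a block are excluded. This gives at least $(q/2)^N$ supports, each of which is a bipartite graph with degrees at most $D$. By the theorem of Marcus, Spielman and Srivastava \cite{MSS}, every such graph has a signing whose signed adjacency matrix has operator norm at most $2\sqrt D$. This proves the claim.

We use the drifts $\mA_{\mT}=\alpha\id+\mu\mT$. Since $\mu^2D\lesssim s\ell/(\epsilon T)\to0$, eventually $\nO{\mu\mT}\le\epsilon$ on $\mathcal T'$. Then $\nO{\mA_{\mT}}\le1$ and $\mA_{\mT}+\mA_{\mT}^\top\succeq\id$, so $\nO{e^{-t\mA_{\mT}}}\le e^{-t/2}$. Thus $\mA_{\mT}\in\Gamma(s,1,2)$ for all $\mT\in\mathcal T'$.

\emph{Step 2: a conditional Gaussian model.} Let $\mT$ be any matrix supported on the slots. The only eigenvalue of $\mA_{\mT}$ is $\alpha$. Let $\dP_{\mT}$ be the law of the corresponding stationary process on $(-\infty,T]$, and let $\xi$ consist of its first $p$ coordinates. These are independent scalar Ornstein-Uhlenbeck processes with rate $\alpha$, whatever $\mT$. View the rows of $\mT$ as vectors $\theta_i\in\R^p$, and put $\zeta=\int_{-\infty}^0e^{\alpha t}\xi_t\,\dd t$. For $i>p$,
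\[
X_0^i=-\mu\,\theta_i^\top\zeta+\int_{-\infty}^0e^{\alpha t}\dd W^i_t,\qquad
\dd X_t^i+\alpha X_t^i\,\dd t=-\mu\,\theta_i^\top\xi_t\,\dd t+\dd W_t^i .
\]
Given $\xi$, the observed paths $(X^i_t)_{0\le t\le T}$, $i>p$, therefore form independent Gaussian shift models. They have parameters $\mu\theta_i$ and information matrix
\[
\m H=\int_0^T\xi_t\xi_t^\top\dd t+2\alpha\,\zeta\zeta^\top .
\]
Let $\mathcal G$ be the event that $u^\top\m Hu\le(1+\epsilon/4)T/(2\alpha)$ for all $s$-sparse unit vectors $u$. It depends only on $\xi$, and its probability tends to one. Indeed, $\psi(s)\to\infty$ and $\psi(s)=o(T)$. The first term of $\m H$ is handled by Lemma~\ref{l:dev} for the drift $\alpha\id$, with $x=\psi(s)$. The coordinates of $\zeta$ are independent centered Gaussians of variance at most $2$, so a union bound over a net gives $\max_u(u^\top\zeta)^2\lesssim\psi(s)$ with probability tending to one.

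\emph{Step 3: a change of measure.} Let $\mT\in\mathcal T$, let $Q$ be a set of $M=\lceil\epsilon N\rceil$ slots, and let $\mT_Q$ be the part of $\mT$ in these slots. Given $\xi$, consider the log-likelihood ratio of the observation for $\mT$ against $\mT-\mT_Q$. Under $\dP_{\mT}$ its law is $\mathcal N(v/2,v)$, where on $\mathcal G$
\[
v\le\mu^2M\,\frac{(1+\epsilon/4)T}{2\alpha}\le2(1-3\epsilon/4)M\log q .
\]
On $\mathcal G$ it therefore exceeds $(1-\epsilon/2)M\log q$ with conditional probability at most $q^{-\epsilon^2M/64}$. For every event $\mathcal E$ depending on the observation, this gives
\begin{equation}\label{eq:change}
\dP_{\mT}[\mathcal E\cap\mathcal G]\le q^{(1-\epsilon/2)M}\,\dP_{\mT-\mT_Q}[\mathcal E]+q^{-\epsilon^2M/64}.
\end{equation}

\emph{Step 4: the support cannot be located.} Given an estimator $\hA$, let $S_0$ be the set of positions in the slots where $|\hA^{ij}|\ge\epsilon\mu$. Put $\hat S=S_0$ if $|S_0|\le2N/\epsilon^2$, and $\hat S=\emptyset$ otherwise.

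Draw $\mT$ uniformly from $\mathcal T$. Then $\mT_Q$ is independent of $\mT-\mT_Q$. By the inequality between arithmetic and geometric means, a fixed set of at most $2N/\epsilon^2$ positions contains $\supp\mT_Q$ with probability at most $(2\epsilon^{-3}/q)^M$. Apply \eqref{eq:change} to $\mathcal E=\{\supp\mT_Q\subset\hat S\}$, average over $\mathcal T$, and sum over the at most $2^N$ sets $Q$. With the claim of Step 1, we get
\[
\frac1{|\mathcal T'|}\sum_{\mT\in\mathcal T'}\dP_{\mT}\big[|\hat S\cap\supp\mT|\ge M,\ \mathcal G\big]
\le8^N\Big((2\epsilon^{-3}q^{-\epsilon/2})^M+q^{-\epsilon^2M/64}\Big).
\]
The right-hand side tends to zero, because $M\ge\epsilon N$ and $q\to\infty$.

Suppose that $|\hat S\cap\supp\mT|<M$. If $|S_0|>2N/\epsilon^2$, at least $N/\epsilon^2$ zero entries of $\mA_{\mT}$ are estimated with error at least $\epsilon\mu$. Otherwise, at least $(1-\epsilon)N$ non-zero entries are estimated with error at least $(1-\epsilon)\mu$. In both cases $\nF{\hA-\mA_{\mT}}^2\ge(1-\epsilon)^3N\mu^2$. Since $N\ge(1-\epsilon)ds$, we conclude that, uniformly over estimators,
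\[
\max_{\mT\in\mathcal T'}\E_{\mT}\nF{\hA-\mA_{\mT}}^2\ge(1-o(1))(1-\epsilon)^6\,\frac{4ds\,\ell}T .
\]
Letting $\epsilon\to0$ finishes the proof.\qed

\subsection{Proof of Theorem \ref{th:RE} (restricted eigenvalue bound)}\label{ss:RE}

Let $\xi$ be the stationary scalar Ornstein-Uhlenbeck process with rate $1$. Its spectral density is $1/(2\pi(1+\omega^2))$. For a unit vector $u$, Lemma~\ref{l:spec} shows that the covariance operator of $u^\top X$ on $L^2[0,T]$ dominates that of $\xi$. By the min-max principle, the same holds for each ordered eigenvalue. Hence $\nL{u^\top X}^2$ stochastically dominates $\nL{\xi}^2$. Applying \eqref{eq:LM} to $\xi$, with $v=1/2$ and $w=1/T$, gives
\begin{equation}\label{eq:small}
\dP\big[\nL{u^\top X}^2<(1-\eta/2)/2\big]\le e^{-\eta^2T/32}.
\end{equation}
By Lemma~\ref{l:dev} with $x=T$, there is a numerical constant $C_2\ge1$ such that $\nL{v^\top X}\le C_2K\|v\|_2$ for all $n$-sparse $v$, outside an event of probability $4e^{-T}$. Take $\rho=\eta/(6C_2K)$. By \eqref{eq:net} and \eqref{eq:horizon}, $|\mathcal N_{n,\rho}|\le e^{\eta^2T/64}$. A union bound in \eqref{eq:small} shows that, with the stated probability,
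\[
\hat\kappa_n\ge\sqrt{(1-\eta/2)/2}-\eta/6\ge\sqrt{(1-\eta)/2}.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem \ref{th:poly} (polynomial-time estimator)}\label{ss:poly}

Put $\sigma=(2T)^{-1/2}$ and $w_k=\sqrt{2\log(ed/k)}$, so that $\tau_k=\sigma(w_k+2a)$. Once $c_0$ is fixed, we take the constant in \eqref{eq:horizon2} large enough that
\begin{equation}\label{eq:conds}
4\chi\le T,\qquad2sK^2\delta\le1/144,\qquad800\,sK^{5/2}\delta^2\le a\sigma,\qquad\delta w_1\le a .
\end{equation}
The first two inequalities use $a^2\le\chi$.

\emph{Step 1: the noise.} Let $Y_t=\int_0^te^{-(t-r)}X_r\,\dd r$ and
\[
\m E=\frac1T\int_0^T\dd W_t\,Z_t^\top,\qquad\m Q=\frac1T\int_0^T\dd W_t\,Y_t^\top .
\]
We have $\dd W^{\mB}=\dd W+(\mB-\oA)X\dd t$ and $Z^{\mB}=Z+(\mB-\oA)Y$. Hence, for all $\mB$ and $\mG$,
\begin{equation}\label{eq:score}
\m S_T(\mB)+(\oA-\mB)\mG=\m E+\m Q(\mB-\oA)^\top+(\mB-\oA)(\mG_T(\mB)-\mG).
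\end{equation}
The Itô isometry gives $\E(\m E^{ij})^2\le\sigma^2$ for all $i,j$. For $j\ne i$ the Brownian motions $W^i$ and $W^j$ are independent, and we may exchange the order of integration:
\[
\m E^{ij}=\frac1T\int_0^T\zeta^i_r\,\dd W_r^j,\qquad\zeta_r^i=\int_r^Te^{-(t-r)}\dd W_t^i .
\]
So, given $W^i$, the variables $(\m E^{ij})_{j\ne i}$ are independent $\mathcal N(0,\sigma_i^2)$, where $\sigma_i^2=\nL{\zeta^i}^2/T$. By time reversal, $\nL{\zeta^i}$ has the law of $\nL{Z^i}$.

\emph{Step 2: a good event.} Let $\Omega$ be the event on which
\begin{gather*}
\|\CT-\Ci\|_\infty\le K^2\delta,\qquad\|\mG_T(\oA)-\mG_0\|_\infty\le K^2\delta,\\
\max\{\|\eT\|_\infty,\|\m Q\|_\infty\}\le\sqrt K\delta,\qquad\max_i\sigma_i\le(1+\delta)\sigma .
\end{gather*}
We check that $\dP[\Omega^c]\le1/T$ for a suitable numerical $c_0$, using all deviation bounds at level $x=4\chi$.

We have $\E X_tZ_t^\top=\int_0^te^{-r}e^{-r\oA}\dd r$, so Lemma~\ref{l:spec} gives $\nO{\E\mG_T(\oA)-\mG_0}\le\sqrt K/T$. The first two bounds then follow from Lemma~\ref{l:dev}. The first bound and \eqref{eq:conds} imply $\nL{Y^j}^2\le\nL{X^j}^2\le K$, so the third follows from \eqref{eq:mart} with $v=KT$. The fourth follows from \eqref{eq:LM} with $v\le1/2$ and $w=1/T$. The total failure probability is at most $13d^2(dT)^{-4}\le1/T$.

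On $\Omega$ we have $\|\CT-\Ci\|_{(s+1)}\le2sK^2\delta\le1/144$. By Lemma~\ref{l:lasso} with $k=s+1$, the rows of $\hA_\lambda-\oA$ have $\ell^1$ norm at most $200s\sqrt K\delta$. By Lemma~\ref{l:spec}, the pair $(\oA,\mG_0)$ satisfies \eqref{eq:sdp}. The rows of $\widehat{\mB}-\oA$ therefore have $\ell^1$ norm at most $400s\sqrt K\delta$. Now \eqref{eq:score} and \eqref{eq:conds} give
\begin{equation}\label{eq:pert}
\big\|\m S_T(\widehat{\mB})+(\oA-\widehat{\mB})\widehat{\mG}-\m E\big\|_\infty\le400s\sqrt K\delta\,(\sqrt K+K^2)\delta\le a\sigma .
\end{equation}

\emph{Step 3: the error of one row.} Work on $\Omega$ and fix $i$. Let $u$ be row $i$ of $\mA^\sharp-\oA$, and let $\beta$ be row $i$ of $\m S_T(\widehat{\mB})+(\oA-\widehat{\mB})\widehat{\mG}$. Let $J_i$ be the part of $J$ that acts on row $i$. From \eqref{eq:sdp} and \eqref{eq:vi},
\begin{equation}\label{eq:row}
\tfrac12\|u\|_2^2\le u^\top\widehat{\mG}u\le-\langle\beta,u\rangle+J_i(\oA)-J_i(\mA^\sharp).
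\end{equation}
Put $s'=s_i(\oA)$ and $S=\{i\}\cup\supp\oA^{i,\bullet}$. Let $(v_k)$ and $(g_k)$ be the decreasing rearrangements of $(|u^j|)_{j\notin S}$ and $(|\m E^{ij}|/\sigma_i)_{j\notin S}$.

The value $J_i(\mA^\sharp)$ is a maximum over all assignments of the weights to the off-diagonal positions. Assign $\tau_1,\dots,\tau_{s'}$ as in $J_i(\oA)$, and the remaining weights in the order of the $v_k$. This gives
\[
J_i(\oA)-J_i(\mA^\sharp)\le\Big(\sum_{k\le s}\tau_k^2\Big)^{1/2}\|u\|_2-\sum_k\tau_{s'+k}v_k .
\]
By \eqref{eq:pert} and the rearrangement inequality,
\[
-\langle\beta,u\rangle\le\big(\|\m E^{i,S}\|_2+a\sigma\sqrt{2s}\big)\|u\|_2+\sum_k(\sigma_ig_k+a\sigma)v_k,
\]
where $\m E^{i,S}=(\m E^{ij})_{j\in S}$. Since $\sigma_i\le(1+\delta)\sigma\le2\sigma$ and $\delta w_1\le a$,
\[
\sigma_ig_k+a\sigma\le\tau_{s'+k}+2\sigma(g_k-w_{s'+k})_+ .
\]
Insert these bounds in \eqref{eq:row} and put $\gamma^2=\sum_k(g_k-w_{s'+k})_+^2$. We obtain, on $\Omega$,
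\begin{equation}\label{eq:row2}
\tfrac12\|u\|_2\le\Big(\sum_{k\le s}\tau_k^2\Big)^{1/2}+\|\m E^{i,S}\|_2+a\sigma\sqrt{2s}+2\sigma\gamma .
\end{equation}

\emph{Step 4: expectations.} By Step 1, the $g_k$ are the ordered absolute values of fewer than $d$ independent standard Gaussians. Hence, for $x\ge0$,
\[
\dP[g_k\ge x]\le\binom dke^{-kx^2/2}\le e^{-k(x^2-w_k^2)/2}.
\]
So $\frac12(g_k^2-w_k^2)_+$ is stochastically dominated by an exponential variable of mean $1/k$. As $w_{s'+k}\ge1$,
\[
(g_k-w_{s'+k})_+\le\tfrac12(g_k^2-w_{s'+k}^2)_+\le\tfrac12(g_k^2-w_k^2)_++\log(1+s/k).
\]
Therefore $\E\gamma^2\le4\sum_kk^{-2}+2s\int_0^\infty\log^2(1+1/t)\,\dd t\lesssim s$. Furthermore $\E\|\m E^{i,S}\|_2^2\le2s\sigma^2$, and $s!\ge(s/e)^s$ gives $\sum_{k\le s}w_k^2\le2s(\ell+2)$. Minkowski's inequality in \eqref{eq:row2} now yields
\[
\E\big[\|u\|_2^2\,\mathbf 1_\Omega\big]\le8\sigma^2s(\sqrt\ell+Ca)^2=\frac{4s}T(\sqrt\ell+Ca)^2 .
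\]
Sum over the rows. The projection $\Pi$ does not increase the Frobenius error, and it bounds the squared error by $4d$. The event $\Omega^c$ thus contributes at most $4d/T$, which is absorbed by enlarging $C$.\qed

\subsection{Proof of Proposition \ref{p:lasso} (suboptimality of the Lasso)}

Here $\Ci=\oA^{-1}/2$ has norm $K/2$ and diagonal entries $(K+1)/4$. Let $\m V$ be the matrix of signs of $\oA$. Then $\m V\Ci=\m V/2$ and $\nF{\m V}^2=2d$. Put $r=\sqrt{Kd\log d}$, $x=\sqrt{K\log d/8}$ and $\m\Xi=\sqrt T\eT$.

For fixed $d$ and $T\to\infty$, we have $\CT\to\Ci$ in probability. By the martingale central limit theorem, $\m\Xi$ converges in law to a matrix with independent $\mathcal N(0,\Ci)$ rows. In this limit $\langle\m\Xi,\m V\rangle_F$ is $\mathcal N(0,d)$, and $\m\Xi$ has $d^2/2$ independent entries of variance $(K+1)/4$. For large $d$, each of them exceeds $x+2$ with probability at least $d^{-1/2}$. Hence, with probability tending to one in the iterated limit,
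\[
r\nO{\CT-\Ci}\le1,\qquad|\langle\m\Xi,\m V\rangle_F|\le d,\qquad\#\{(i,j):|\m\Xi^{ij}|>x+2\}\ge d^{3/2}/4 .
\]

On this event, suppose that $\m U=\sqrt T(\hA_\lambda-\oA)$ satisfies $\nF{\m U}<r$ for some $\lambda\ge0$, and put $\tau=\lambda\sqrt T$. For large $T$, the matrix $\hA_\lambda$ then has the signs of $\oA$ on $\supp\oA$. The optimality condition provides $\mB$ with $\|\mB\|_\infty\le1$, equal to $\m V$ on $\supp\oA$, such that $\m U\CT+\m\Xi+\tau\mB=0$. Thus
\[
\nF{\m U\Ci+\m\Xi+\tau\mB}\le1 .
\]
Taking the inner product with $\m V$ gives $2d\tau\le\frac r2\sqrt{2d}+d+\sqrt{2d}$, so $\tau\le x+1$. Consequently
\[
d^{3/2}/4\le\nF{\m\Xi+\tau\mB}^2\le(Kr/2+1)^2,
\]
which is false for large $d$.\qed

\end{document}
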